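\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bV}{\mathbf{V}}

\title{Long-horizon convergence rates and the turnpike property\\
for deterministic mean-field optimal control on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the optimal control of $N$ deterministic interacting particles on the torus $\T^d$, $d\ge2$, with its mean-field limit, for arbitrary horizons $T\ge1$. The control is additive and unconstrained, and its cost is quadratic. The drift and the state cost are $C^k$ functions of the position and of the distribution, the latter in a Sobolev space of sufficiently negative order, with $k\ge2$ and $k>d/4$. They need not satisfy any convexity or stability condition. We show that for every initial configuration the optimal values differ by at most $CT\min\{T,N^{d/(d+2)}\}/N^2$, with an additional logarithm if $d=2$. Hence the long-run average costs converge with the exponent $(d+4)/(d+2)$, whereas independent sampling gives the exponent $1$. Strict dissipativity and the resulting turnpike estimate pass from the mean-field problem to the particles with this accuracy. For $C^2$ data and $2\le d\le7$ the exponent is optimal. For $C^\infty$ data the optimal exponent lies between $(d+4)/(d+2)$ and $(d+3)/(d+1)$, for every $d\ge2$.
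\end{abstract}

{\bf Keywords.}
\par Turnpike property, mean-field limit, optimal control, convergence rate

{\bf AMS Classification.}
\par 49N80, 93C20, 35Q89, 37J51

\section{Introduction}\label{sec:intro}

Swarms of robots, crowds and groups exchanging opinions are commonly described by large systems of interacting particles. Steering such a system at minimal cost is an optimization problem whose dimension grows with the number $N$ of agents. It is therefore usually replaced by a control problem for the distribution of the agents. For deterministic dynamics and a fixed horizon, this replacement is justified by the $\Gamma$-convergence results of \cite{FS,FLOS,CLOS}.

A second simplification is available for large horizons. By the turnpike property, optimal trajectories stay for most of the time near a regime with the smallest long-run average cost, see \cite{TZ,FG}. Gugat, Herty and Segala \cite{GHS} asked whether this property survives the mean-field limit. They considered a consensus state, which is optimal for every $N$, and used a strict dissipativity inequality and a cheap control condition on both levels. Exponential estimates were obtained later in \cite{HZ} and, under second-order conditions at a state of rest, in \cite{BCST}. In general, however, the best long-run regime of the continuum is spread out and its agents keep moving. Then $N$ particles cannot reproduce it, and the loss accumulates in time. To combine the two simplifications one has to know the size of this loss.

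Convergence rates have mainly been studied on fixed horizons. For diffusing particles and data that are regular in a negative Sobolev space, the order $N^{-1/2}$ is proved in \cite{DDJ}. The order $1/N$ holds where the mean-field value function is smooth \cite{GPW,CJMS}. Dimension-dependent rates for less regular data, also with degenerate noise, are given in \cite{CDJM,Mu}. Estimates that are uniform in the horizon are obtained in \cite{BJ} for linear-quadratic problems. Closest to our method is the work \cite{BLOPW} on aggregative optimization, which goes back to \cite{AE}. There the gap to the relaxed problem is $O(1/N)$ by independent sampling, and $O(q/N^2)$ by the Shapley--Folkman lemma if the agents interact through $q$ real numbers. In a control problem the effective value of $q$ grows with the horizon, so the second bound loses its advantage in the turnpike regime. We are not aware of an earlier estimate below the order $1/N$ per unit time that holds for all horizons without structural assumptions.

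We now describe the problem. On the torus $\T^d=\R^d/\Z^d$ we consider the equation
\begin{equation}\label{eq:pde}
\partial_t\mu+\operatorname{div}\bigl((F(x,\mu(t))+u(t,x))\,\mu\bigr)=0,\qquad \mu(0)=\mu^0,
\end{equation}
and the objective functional
\begin{equation}\label{eq:Jmf}
\bJ_T(\mu,u)=\int_0^T\!\!\int_{\T^d}\Bigl(L(x,\mu(t))+\tfrac12|u(t,x)|^2\Bigr)\,d\mu(t,x)\,dt .
\end{equation}
An example is the convolution drift of \cite{GHS}, together with a cost that tracks a distribution $\bar\mu$:
\[
F(x,\mu)=\int_{\T^d}P(y-x)\,d\mu(y),\qquad L(x,\mu)=L_0(x)+\|\mu-\bar\mu\|_{H^{-s}}^2 .
\]
Here $s$ is large and $P$, $L_0$ are arbitrary smooth periodic functions.

Under the regularity assumption (A) of Section~\ref{sec:micro}, we prove that the optimal values of the particle problem and of the mean-field problem differ by at most
\begin{equation}\label{eq:MN}
C\,\frac{T\min\{T,M_N\}}{N^2},\qquad
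M_N:=\begin{cases}N^{d/(d+2)},&d\ge3,\\ N^{1/2}\log(eN),&d=2.\end{cases}
\end{equation}
Thus the error is $O(N^{-2})$ on a fixed horizon, and the bound per unit time saturates at $M_N/N^2$. The loss for long horizons is real. We construct an autonomous problem with $C^2$ data for which the exponent $(d+4)/(d+2)$ cannot be improved. Since (A) admits $C^2$ data for $2\le d\le7$, this determines the optimal exponent in that class. A second example, with $C^\infty$ data, excludes all exponents above $(d+3)/(d+1)$. Both examples have interactions that are not of convolution type.

The upper bound is obtained by rounding an optimal measure on trajectories. Most particles follow one optimal trajectory for a long time. Smaller and smaller groups change between neighbouring trajectories more and more often, and correct the error left by the others. Two ingredients are known. The single rounding step is an iterated rounding argument in the manner of \cite{BF,Ba}. The fact that a change between minimizers at distance $\delta$ costs only $O(\delta^2)$ is familiar from Aubry--Mather theory \cite{Ma,FFR}. What is new is their combination over a hierarchy of time scales. For the lower bounds we use the representation of stacks of digits by smooth maps from \cite{Mo}.

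The remaining sections are arranged as follows. Section~\ref{sec:micro} introduces the particle problem and states the main estimate. Section~\ref{sec:mf} studies the mean-field minimizers, and Section~\ref{sec:round} turns them into particle trajectories. In Section~\ref{sec:cheap} a cheap control condition yields the rate for the long-run cost. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:turnpike} the consequences for the turnpike property.

\section{The control problem for $N$ particles}\label{sec:micro}

Let $d\ge2$, and let $\mathcal P$ be the set of probability measures on $\T^d$. For $s>d/2$ it is a compact convex subset of $H^{-s}=H^{-s}(\T^d)$. We identify derivatives with respect to $\mu\in H^{-s}$ with elements of $H^s$, and we write $\langle\cdot,\cdot\rangle$ for the duality. Except in Section~\ref{sec:sharp}, we make the following assumption.
\begin{itemize}
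\item[(A)] The maps $F:\T^d\times H^{-s}\to\R^d$ and $L:\T^d\times H^{-s}\to\R$ are of class $C^k$, where $k\ge2$ is an integer, $4k>d$ and $s\ge3kd^2$.
\end{itemize}
Let $C_0$ bound $F$, $L$ and their derivatives up to order $k$ on $\T^d\times\mathcal P$. Unless stated otherwise, constants $C$ depend only on $d,k,s,C_0$.

Given $\psi^0\in(\T^d)^N$ and controls $u_i\in L^2(0,T;\R^d)$, the particles move according to
\begin{equation}\label{eq:ode}
\psi_i'=F(\psi_i,\mu_N)+u_i,\qquad\psi_i(0)=\psi_i^0,\qquad
\mu_N(t)=\frac1N\sum_{i=1}^N\delta_{\psi_i(t)} .
\end{equation}
We denote by $\mathcal V(N,T,\psi^0)$ the infimum of
\[
\mathcal J_{N,T}(\psi,u)=\int_0^T\frac1N\sum_{i=1}^N\Bigl(L(\psi_i,\mu_N)+\tfrac12|u_i|^2\Bigr)dt .
\]
The mean-field value $\bV(T,\mu^0)$ is the infimum of \eqref{eq:Jmf} over all weakly continuous curves $\mu$ in $\mathcal P$ and all square integrable Borel fields $u$ that solve \eqref{eq:pde} in the sense of distributions. As in \cite{FLOS}, no regularity is imposed on $u$. In particular, the atoms of $\mu^0$ may split.

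\begin{theorem}\label{thm:main}
Assume (A). For all $N\ge1$, $T\ge1$ and $\psi^0\in(\T^d)^N$ we have
\[
0\le\mathcal V(N,T,\psi^0)-\bV(T,\mu_N(0))\le C\,\frac{T\min\{T,M_N\}}{N^2},
\]
where $M_N$ is defined in \eqref{eq:MN}.
\end{theorem}

The proof occupies the next two sections.

\section{Existence and regularity of solutions in the mean-field limit}\label{sec:mf}

Put $\ell(x,v,\mu)=\frac12|v-F(x,\mu)|^2+L(x,\mu)$. For a probability measure $\eta$ on paths $\gamma:[0,T]\to\T^d$ with finite mean kinetic energy and time marginals $\mu(t)$, let
\[
\bJ(\eta)=\int\!\!\int_0^T\ell(\gamma,\gamma',\mu(t))\,dt\,d\eta(\gamma).
\]
By the superposition principle \cite[Theorem 8.2.1]{AGS}, a solution of a continuity equation with square integrable velocity is the family of marginals of a measure on integral curves. Conversely, the marginals of any $\eta$ solve the continuity equation whose velocity is the conditional mean of $\gamma'(t)$ given $\gamma(t)$, and taking this mean does not increase the cost. Hence $\bV(T,\mu^0)$ is the infimum of $\bJ(\eta)$ over all $\eta$ with initial marginal $\mu^0$, see also \cite{CLOS}. Since $\mathcal J_{N,T}=\bJ(\frac1N\sum_i\delta_{\psi_i})$, the first inequality of Theorem~\ref{thm:main} follows.

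For a given $\eta$ we define $g(t)\in H^s$ and the linearized action $A$ by
\[
g(t)=\int D_\mu\ell(\gamma(t),\gamma'(t),\mu(t))\,d\eta(\gamma),\qquad
A(\gamma)=\int_0^T\bigl(\ell(\gamma,\gamma',\mu(t))+g(t)(\gamma(t))\bigr)\,dt .
\]
Let $\tilde\eta$ be a second measure on paths, with marginals $\tilde\mu(t)$, and set
\[
\Delta(t)=\tilde\mu(t)-\mu(t),\qquad
\Theta(t)=\int D_\mu\ell(\gamma(t),\gamma'(t),\mu(t))\,d(\tilde\eta-\eta)(\gamma).
\]
Since $\|D^2_\mu\ell\|\le C(1+|v|)$, Taylor's formula in the variable $\mu$ gives
\begin{equation}\label{eq:taylor}
\begin{split}
\Bigl|\bJ(\tilde\eta)-\bJ(\eta)-\int A\,d(\tilde\eta-\eta)&-\int_0^T\langle\Theta,\Delta\rangle\,dt\Bigr|\\
&\le C\int_0^T\Bigl(1+\int|\gamma'(t)|\,d\tilde\eta\Bigr)\|\Delta(t)\|_{H^{-s}}^2\,dt .
\end{split}
\end{equation}

\begin{lemma}\label{lem:reg}
Let $T\ge1$ and let $\mu^0$ have finite support. There is an optimal $\eta$. It is concentrated on the set $\Gamma$ of those paths that start in the support of $\mu^0$ and minimize $A$ among all paths with the same initial point. Moreover, $\|g(t)\|_{H^s}\le C$ and
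\begin{equation}\label{eq:reg}
\|\gamma'\|_{W^{k,\infty}(0,T)}\le C\qquad\text{for all }\gamma\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
A minimizing sequence has bounded mean kinetic energy, so it is tight in the uniform topology. Along a convergent subsequence the marginals converge in $H^{-s}$ at each time. Existence follows by lower semicontinuity.

Let $S$ be a Borel set of paths with a common initial point, and let $\omega$ be an $H^1$ path from that point. Insert $\tilde\eta=\eta+\epsilon(\eta(S)\delta_\omega-\eta|_S)$ in \eqref{eq:taylor} and let $\epsilon\downarrow0$. This gives $\int_SA\,d\eta\le\eta(S)A(\omega)$. Hence $\eta(\Gamma)=1$.

On a time interval $I$ of length one, replace every path by a shortest segment with the same endpoints. Optimality of $\eta$ gives $\int\!\int_I|\gamma'|^2dt\,d\eta\le C$, and so $\int_I\|g\|_{H^s}dt\le C$. The same comparison for $A$ now gives $\int_I|\gamma'|^2dt\le C$ for each $\gamma\in\Gamma$. The Euler--Lagrange equation reads
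\[
\gamma'=F(\gamma,\mu)+u_\gamma,\qquad
u_\gamma'=-D_xF(\gamma,\mu)^{\top}u_\gamma+\nabla_xL(\gamma,\mu)+\nabla g(t)(\gamma).
\]
We have $|u_\gamma|\le C$ at some point of $I$, and by Gronwall's lemma on all of $I$. Thus $g$ is bounded in $H^s$, and $(\gamma,u_\gamma)$ is bounded in $W^{1,\infty}$.

Suppose that $(\gamma,u_\gamma)$ is bounded in $W^{j,\infty}$, uniformly on $\Gamma$, for some $j\le k-1$. Then $\mu$ and $g$ are bounded in $W^{j,\infty}$ with values in $H^{-s}$ and $H^s$, respectively. The equation gives a bound in $W^{j+1,\infty}$. We arrive at $j=k$, and the first equation yields \eqref{eq:reg}.
\end{proof}

Choose the integer $J$ with $2^J\le T<2^{J+1}$, and divide $[0,T]$ into $2^J$ \emph{steps} $E$ of equal length $h\in[1,2)$. Put $r=kd^2+1$ and $\sigma=s-r$. By (A) we have $\sigma-r>d/2+k+1$. For each step we define
\[
X_E=H^1(E;H^{-\sigma}),\qquad
\Phi_E(\gamma)=\bigl(\delta_{\gamma(\cdot)},\,D_\mu\ell(\gamma,\gamma',\mu)\bigr)\in X_E\times X_E^*,
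\]
where $L^2(E;H^\sigma)$ is embedded in $X_E^*$ in the usual way. If the speed of the paths of $\tilde\eta$ is bounded by $C$, then \eqref{eq:taylor} implies
\begin{equation}\label{eq:expand}
\bJ(\tilde\eta)-\bJ(\eta)\le\int A\,d(\tilde\eta-\eta)+C\sum_E\Bigl\|\int\Phi_E\,d(\tilde\eta-\eta)\Bigr\|^2 .
\end{equation}
For paths of bounded speed we also have
\begin{equation}\label{eq:lip}
\|\Phi_E(\gamma+\xi)-\Phi_E(\gamma)\|\le C\|\xi\|_{W^{1,\infty}(E)} .
\end{equation}

\begin{lemma}\label{lem:approx}
There is $\beta>d/2$, depending only on $d$ and $k$, with the following property. Let $\eta$ be concentrated on a set $\Gamma$ that satisfies \eqref{eq:reg}. For every step $E$ and every real $q>0$ there is a subspace $Y\subset X_E\times X_E^*$ of dimension at most $q$ such that
\[
\operatorname{dist}(\Phi_E(\gamma),Y)^2\le C(1+q)^{-\beta}\qquad\text{for all }\gamma\in\Gamma .
\]
\end{lemma}

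\begin{proof}
The first component of $\Phi_E(\gamma)$ is bounded in $W^{k+1,\infty}(E;H^{-\sigma+r})$, and the second in $W^{k-1,\infty}(E;H^{\sigma+r})$. Let $n\ge1$ be an integer. Removing the spatial Fourier modes of size larger than $n^{k/r}$ causes an error of at most $Cn^{-k}$.

Now divide $E$ into $n$ equal parts. Continuous piecewise polynomial interpolation of degree $k$ approximates the first component with error $Cn^{-k}$ in $X_E$. The $L^2$ projection onto piecewise polynomials of degree $k$ approximates the second with error $Cn^{1-k}$ in $L^2(E;H^\sigma)$. This error has mean zero on each part. By Poincar\'e's inequality its norm in $X_E^*$ is at most $Cn^{-k}$.

We have used a space of dimension at most $Cn^{1+kd/r}$. For bounded $q$ we take $Y=\{0\}$. The assertion follows with
\[
\beta=\frac{2k}{1+kd/r}>\frac{2kd}{d+1}\ge\frac d2 .\qedhere
\]
\end{proof}

\section{From the mean-field solution to $N$ particles}\label{sec:round}

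By \eqref{eq:expand}, we need $N$ paths that almost minimize $A$ and almost reproduce the averages of all $\Phi_E$. We first construct paths with jumps, and then remove the jumps.

\subsection{A single rounding step}

\begin{lemma}\label{lem:round}
Let finitely many weights $x_a\ge0$ with sum at most $m$ be divided into groups, each with an integer sum. Let $K\ge0$ linear functionals of the weights be given, and vectors $\Phi_a$ of norm at most $R$ in a Hilbert space. Then there are weights $x_a'\ge0$ with the same group sums and the same values of the functionals, such that at most $4K$ of them are not integers and
\[
\Bigl\|\sum_a(x_a'-x_a)\Phi_a\Bigr\|^2\le4mR^2 .
\]
\end{lemma}

\begin{proof}
Write $\{\cdot\}$ for the fractional part, and set
\[
\mathcal F(x')=\Bigl\|\sum_a(x'_a-x_a)\Phi_a\Bigr\|^2+4R^2\sum_a\{x_a'\}(1-\{x_a'\}).
\]
We start from $x'=x$, where $\mathcal F\le4mR^2$. Suppose that $n>4K$ of the current weights are not integers. A group that contains one of them contains at least two. Consider the directions $v$ that change only these $n$ weights and preserve the group sums and the functionals. They form a space of dimension at least $n-n/2-K>n/4$.

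On this space the quadratic form $\|\sum_av_a\Phi_a\|^2$ has trace at most $nR^2$. Hence it is at most $4R^2$ at some unit vector $v$. Follow the line $x'+tv$ in both directions until one of the $n$ weights becomes an integer. On the resulting segment $\mathcal F$ is concave, so at one of the two endpoints it is at most $\mathcal F(x')$. We move to this endpoint, which reduces $n$, and repeat.
\end{proof}

\subsection{Rounding on all time scales}

Suppose that each step $E$ carries a measure $\nu_E$ of mass $N$ on $\Gamma$. Let $E^+$ be the next step and $t$ the common endpoint. We denote by $w_E$ the quadratic Wasserstein distance between the time-$t$ marginals of $\nu_E$ and $\nu_{E^+}$, without normalizing the mass. For the last step we put $w_E=0$.

\begin{lemma}\label{lem:multi}
Let $\eta$ and $\Gamma$ be as in Lemma~\ref{lem:approx}. Let $\Gamma$ be divided into finitely many Borel groups, each of integer mass for $N\eta$, and let $1\le M\le T$. Then there are measures $\nu_E$, each a sum of $N$ unit Dirac masses on $\Gamma$ with the same group masses as $N\eta$, such that
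\begin{align}
\sum_E\Bigl\|\int\Phi_E\,d(\nu_E-N\eta)\Bigr\|^2&\le CTM,\label{eq:disc}\\
\sum_Ew_E^2&\le\begin{cases}CTM^{-2/d},&d\ge3,\\ CTM^{-1}\log^2(2M),&d=2.\end{cases}\label{eq:jumps}
\end{align}
If $M=T$, all $w_E$ vanish.
\end{lemma}

\begin{proof}
The set $\Gamma$ is totally bounded in $C^1$. Hence there is a finitely supported measure on $\Gamma$ with the correct group masses for which the left side of \eqref{eq:disc} is at most $1$. Initially, all $\nu_E$ are equal to this measure.

Fix $\alpha\in(1/\beta,2/d)$, so that $\alpha<1$. We proceed in stages, indexed by the powers of two $m$, from the smallest one with $m\ge N$ down to $m=1$. Let $\tau_m$ be the largest power of two not exceeding
\[
\min\bigl\{T,\ M\max\{1,m/M\}^{1-\alpha}\bigr\}.
\]
At stage $m$ we divide $[0,T]$ into \emph{blocks} of $\tau_m$ steps. These partitions are successive refinements. We maintain two properties. At the beginning of stage $m$, the measure $\nu_E$ is the same for all steps of a block, and the fractional parts of its weights have sum at most $m$. Both hold initially.

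In each block we apply Lemma~\ref{lem:round} to these fractional parts, whose group sums are integers. We preserve two families of functionals.
\begin{itemize}
\item[(i)] For each step $E$ of the block, the components of $\int\Phi_E\,d\nu_E$ in the space $Y_E$ given by Lemma~\ref{lem:approx} for $q=m/(16\tau_m)$.
\item[(ii)] If $m\ge32$, the masses that the marginals at the two endpoints of the block give to the cubes of a partition of $\T^d$ into $\lfloor(m/32)^{1/d}\rfloor^d$ equal cubes.
\end{itemize}
These are $K\le m/8$ functionals. Afterwards at most $m/2$ weights are not integers, so the two properties hold at the next stage. For $m<8$ we have $K=0$, so all weights end up as integers.

As the vector attached to a path $\gamma$ we take the family of the components of $\Phi_E(\gamma)$ orthogonal to $Y_E$, where $E$ runs through the block. Then $R^2\le C\tau_m(1+m/\tau_m)^{-\beta}$. Summing over the blocks, we see that stage $m$ changes the family $(\int\Phi_E\,d\nu_E)_E$ by a vector of squared norm at most $CTm(1+m/\tau_m)^{-\beta}$. For $m>M$ we have $m/\tau_m\ge(m/M)^\alpha$. Since $\alpha\beta>1$, the total change has norm at most
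\[
C\sum_{m\le M}\sqrt{Tm}+C\sqrt{TM}\sum_{m>M}(m/M)^{(1-\alpha\beta)/2}\le C\sqrt{TM}.
\]
This proves \eqref{eq:disc}.

At the end of stage $m$, the number $w_E$ vanishes unless $E$ and $E^+$ lie in different blocks. There are at most $2(T/M)\max\{1,m/M\}^{\alpha-1}$ such steps, and none if $M=T$. By (ii), the stage changes an endpoint marginal by moving a mass of at most $m$ over a distance of at most $Cm^{-1/d}$. For $m<32$ this is true because the torus is bounded. Hence each of these $w_E$ increases by at most $Cm^{1/2-1/d}$. Minkowski's inequality gives
\[
\Bigl(\sum_Ew_E^2\Bigr)^{1/2}\le C\sqrt{\frac TM}\,\Bigl(\sum_{m\le M}m^{\frac12-\frac1d}+M^{\frac12-\frac1d}\sum_{m>M}(m/M)^{\frac\alpha2-\frac1d}\Bigr).
\]
The last sum is bounded because $\alpha<2/d$. The first is at most $CM^{1/2-1/d}$ for $d\ge3$, and at most $C\log(2M)$ for $d=2$. This proves \eqref{eq:jumps}.
\end{proof}

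\subsection{The estimate for the optimal values}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ and $\Gamma$ from Lemma~\ref{lem:reg} with $\mu^0=\mu_N(0)$. Group the paths by their initial points, and apply Lemma~\ref{lem:multi} with $M=\min\{T,M_N\}$. If $M=T$ there are no jumps. Otherwise $M=M_N$, and we use \eqref{eq:jumps} and \eqref{eq:MN}. In both cases
\begin{equation}\label{eq:balance}
\frac1N\sum_Ew_E^2\le C\,\frac{TM}{N^2}.
\end{equation}

Write $\nu_E=\sum_i\delta_{\gamma_{E,i}}$. An optimal transport between sums of $N$ unit masses is given by a permutation. We can therefore number the paths successively so that $\gamma_{E,i}(0)=\psi_i^0$ on the first step and, for $E=[t^-,t^+]$,
\[
\gamma_{E^+,i}(t^+)=\gamma_{E,i}(t^+)+\xi_{E,i},\qquad\sum_i|\xi_{E,i}|^2=w_E^2,\qquad|\xi_{E,i}|\le\sqrt d .
\]
On the last step we put $\xi_{E,i}=0$. The paths
\[
\psi_i(t)=\gamma_{E,i}(t)+\frac{t-t^-}{h}\,\xi_{E,i},\qquad t\in E,
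\]
are continuous and have bounded speed. They solve \eqref{eq:ode} with $u_i=\psi_i'-F(\psi_i,\mu_N)$. Let $\tilde\eta=\frac1N\sum_i\delta_{\psi_i}$. By \eqref{eq:lip}, \eqref{eq:disc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:quad}
\sum_E\Bigl\|\int\Phi_E\,d(\tilde\eta-\eta)\Bigr\|^2\le C\frac{TM}{N^2}+\frac CN\sum_Ew_E^2 .
\end{equation}

It remains to estimate the linear term in \eqref{eq:expand}. Let $A_I$ be the part of the action on an interval $I$, and let $\varphi(t,x)$ be the infimum of $A_{[t,T]}$ over paths starting at $x$. For $\gamma=\gamma_{E,i}\in\Gamma$ we have $A_{[t^-,T]}(\gamma)=\varphi(t^-,\psi_i(t^-))$. Add to $\gamma$ the piecewise affine function that equals $\xi_{E,i}$ at $t^+$ and vanishes outside $E\cup E^+$. The first variation of the action is zero, and the second derivatives of the integrand are bounded at bounded velocities. So the action increases by at most $C|\xi_{E,i}|^2$. The perturbed path agrees with $\psi_i$ on $E$. Therefore
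\[
A_E(\psi_i)+\varphi(t^+,\psi_i(t^+))\le\varphi(t^-,\psi_i(t^-))+C|\xi_{E,i}|^2 ,
\]
and this also holds on the last step. We sum over $E$ and $i$. Since $\int A\,d\eta=\frac1N\sum_i\varphi(0,\psi_i^0)$, we obtain
\[
\int A\,d(\tilde\eta-\eta)\le\frac CN\sum_Ew_E^2 .
\]
Together with \eqref{eq:expand}, \eqref{eq:balance} and \eqref{eq:quad}, this proves the theorem.
\end{proof}

\begin{remark}
If each $\psi_i$ is instead drawn independently from $\eta$, conditioned on the initial point $\psi_i^0$, then \eqref{eq:expand} gives an expected error of at most $CT/N$. Theorem~\ref{thm:main} gains a power of $N$ over this bound for every horizon.
\end{remark}

\section{The cheap control condition and the long-run cost}\label{sec:cheap}

On the torus, any state can be steered to any other in unit time at a cost bounded independently of $N$. This plays the role of the cheap control condition in \cite{GHS}. The following standard consequence uses only that $F$ and $L$ are bounded and continuous on $\T^d\times\mathcal P$.

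\begin{lemma}\label{lem:cheap}
There are numbers $\lambda_N$ and $\lambda$ such that, for all $T\ge1$ and all initial states,
\[
|\mathcal V(N,T,\psi^0)-\lambda_NT|\le C,\qquad|\bV(T,\mu^0)-\lambda T|\le C .
\]
\end{lemma}

\begin{proof}
Let $a(T)=\inf_{\psi^0}\mathcal V(N,T,\psi^0)$. Replacing the paths on the first unit of time by shortest segments gives $a(T)\le\mathcal V(N,T,\psi^0)\le a(T)+C$. Hence
\[
a(S)+a(T)\le a(S+T)\le a(S)+a(T)+C\qquad(S,T\ge1).
\]
By Fekete's lemma, $a(T)/T$ has a limit $\lambda_N$, and $\lambda_NT-C\le a(T)\le\lambda_NT$. The same argument applies to measures on paths.
\end{proof}

Dividing the estimate of Theorem~\ref{thm:main} by $T$ and letting $T\to\infty$, we obtain the rate for the optimal long-run average costs.

\begin{theorem}\label{thm:erg}
Under (A) we have $0\le\lambda_N-\lambda\le CM_N/N^2$. The upper bound equals $CN^{-(d+4)/(d+2)}$ for $d\ge3$, and $CN^{-3/2}\log(eN)$ for $d=2$.
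\end{theorem}

\section{On the optimality of the exponent}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $s>d/2$.
\begin{itemize}
\item[(a)] There are $F,L$ of class $C^2$ on $\T^d\times H^{-s}$ such that, for every $\epsilon>0$,
\[
\limsup_{N\to\infty}N^{\frac{d+4}{d+2}+\epsilon}(\lambda_N-\lambda)=\infty .
\]
\item[(b)] There are $F,L$ of class $C^\infty$ on $\T^d\times H^{-s}$ such that, for every $\epsilon>0$,
\[
\limsup_{N\to\infty}N^{\frac{d+3}{d+1}+\epsilon}(\lambda_N-\lambda)=\infty .
\]
\end{itemize}
\end{theorem}

The mechanism is the following. The continuum spreads a certain mass evenly over $M$ orbits, on which one smooth observable produces $M$ orthogonal signals in time. The particles cannot be spread evenly. They either accept a squared error of order $M/N^2$ in the observable, or they keep changing orbits.

We treat both parts together, with $d_*=d$ in case (a) and $d_*=d-1$ in case (b). Fix a small open ball $O\subset\T^d$, a power of two $B\ge2$, an integer $H\ge2$, and a mass $m_0\le1/4$ that is a negative power of two. For a large integer $n$ we put
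\[
\delta=(2B)^{-n},\qquad M=B^{nd_*},\qquad R=4nd(d-1),\qquad\Pi=RM .
\]
In this section the constants $c,C>0$ may depend on the fixed objects, but not on $n$. Integers $j,r\in\{0,\dots,M-1\}$ are read as strings of $nd_*$ digits in base $B$. For integers, $j\cdot r$ denotes the scalar product of their binary expansions.

\subsection{A periodic flow with $M$ distinguished orbits}

Let $I=[-\frac14,\frac54]$, and let $f_a(x)=(2a+x)/(2B)$ for a digit $a\in\{0,\dots,B-1\}$. The intervals $f_a(I)\subset I$ are disjoint. A \emph{stack} of digits $a_1,a_2,\dots$, with $a_1$ on top, is represented by the number $\sum_l2a_l(2B)^{-l}\in[0,1]$. Then $f_a$ puts $a$ on top of the stack. Stacks that differ within their first $n$ digits have distance at least $\delta$.

Choose closed cubes $Q\subset\operatorname{int}Q'$ and $Q'\subset O$. In the interior of $Q$ we place two disjoint copies of $I^d$, scaled by the same factor and labelled by a sign. Lengths are measured in the unit of these copies. A \emph{gate} is specified by two different coordinates $i,i'$ and a digit $v$. Its domain is the union of the boxes $\{x_i\in f_a(I)\}$ in both copies. On such a box it replaces $x_i$ by $f_a^{-1}(x_i)$ and $x_{i'}$ by $f_a(x_{i'})$, and it multiplies the sign by $(-1)^{a\cdot v}$. We say that it \emph{moves} the digit $a$ from stack $i$ to stack $i'$.

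A gate maps disjoint boxes onto disjoint boxes by affine maps with positive diagonal linear parts. It is therefore the restriction of the flow map of a smooth time-dependent vector field supported in the interior of $Q$. Indeed, one can shrink the boxes, move them one at a time around each other, which is possible for $d\ge2$, and expand them. We fix such a field for each of the finitely many gates.

Next we define a sequence of gates $S_l$, $l\in\Z$, and a reference orbit $x_j^{l+1}=S_l(x_j^l)$ for each \emph{label} $j\in\{0,\dots,M-1\}$.
\begin{itemize}
\item[(a)] Extend the $nd$ digits of $j$ to a periodic sequence $(j_l)_{l\in\Z}$. The gate $S_l$ moves $j_l$ from stack $1$ to stack $2+(l\bmod(d-1))$. Before this gate, stack $1$ holds $j_l,j_{l+1},\dots$, and each other stack holds all earlier digits that were sent to it. The top $n$ digits of the $d$ stacks are $nd$ consecutive terms of the sequence, so they determine $j$. Hence the $M$ points $x_j^l$ are $\delta$-separated for each $l$.
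\item[(b)] At $l=0$ stack $1$ is empty, that is, $x_1=0$. Each other stack holds $n$ digits of $j$, followed by zeros. A \emph{transfer} consists of $n$ gates, which move the $n$ digits of the cyclic successor of the empty stack onto the empty stack. We perform transfers repeatedly.
\end{itemize}
In both cases the stacks return to their initial contents after a \emph{sweep} of $R/2=2nd(d-1)$ gates, and every digit of $j$ is moved in each sweep.

For $0\le r<M$, \emph{round} $r$ consists of the two sweeps with $rR\le l<(r+1)R$. When a digit of $j$ is moved for the first time in one of these sweeps, we take for $v$ the corresponding digit of $r$. Otherwise we take $v=0$. The reference orbits start with sign $+1$. They have sign $(-1)^{j\cdot r}$ at the middle $l_r=rR+R/2$ of round $r$, and sign $+1$ at its end. The gates do not depend on $j$. We extend gates and orbits with period $\Pi$.

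Finally, we choose smooth potentials $U_l\ge0$, supported in $Q'$ and $\Pi$-periodic in $l$, that vanish at all $x_j^l$. On a fixed neighbourhood of $Q$ we require the following.
\begin{itemize}
\item[(a)] $U_l(x)=\delta^2\bigl(1-\sum_j\varpi((x-x_j^l)/\delta)\bigr)$. Here $\varpi\ge0$ is smooth and supported in the ball of radius $\frac12$, with $\varpi(0)=1$ and $\varpi(x)\le1-|x|^2$ on that ball.
\item[(b)] $U_l\ge1$ outside the domain of $S_l$. At the beginning of a round, $U_l\ge1$ on the copy with sign $-1$. At the beginning of a transfer, $U_l\ge x_i^2$ on both copies, where $i$ is the empty stack.
\end{itemize}
In case (a) we can arrange $\|U_l\|_{C^2}\le C$. In case (b) the reference points stay at distance at least $1/(8B)$ from the boundaries of the boxes. So the $U_l$ can be taken from a finite list that does not depend on $n$.

For an arbitrary sequence $(x^l)$ in $\T^d$ we define the defects
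\[
\mathsf d_l=U_l(x^l)+|x^{l+1}-S_l(x^l)|^2\,\mathbf 1_{\{x^l\in Q\text{ or }x^{l+1}\in Q\}} .
\]
Here $S_l$ is the full flow map, which preserves $Q$ and is the identity outside $Q$. Let $\zeta=c\delta/n$ with $c$ small. We call the sequence \emph{good} in a round if $\mathsf d_l\le\zeta^2$ for all $l$ of that round.

\begin{lemma}\label{lem:label}
Let a sequence be good in one or several consecutive rounds. Then either it stays outside $Q$ in these rounds, or it stays in the domains of the gates, and its signs and the digits that are moved are those of a single reference orbit.
\end{lemma}

\begin{proof}
If $x^l\in Q$, then the adjacent terms in these rounds lie within distance $\zeta$ of $Q$. A point that lies within distance $\zeta$ of $Q$ and has potential at most $\zeta^2$ belongs to the domain of the gate. This gives the alternative. Assume that the second case occurs.

In case (a), each $x^l$ is within distance $\zeta$ of some $x_j^l$. The gates are uniformly Lipschitz and the reference points are $\delta$-separated. So $j$ does not depend on $l$, and the assertion follows.

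In case (b), we define $j$ by the digits moved in the first $d-1$ transfers. Each later transfer reads a stack that was filled during these rounds, starting from $|x_i|\le\zeta$. Putting a digit on a stack contracts errors. When the reading begins, the coordinate therefore differs by at most $Cn\zeta$ from the number representing the stored digits. During the reading the error is at most $Cn\zeta(2B)^n=Cc<1/(8B)$. Hence the stored digits are read correctly. The sign is $+1$ at the beginning of each round, and the digits determine it afterwards.
\end{proof}

Let $b(\theta,x)$ be the $\Pi$-periodic vector field obtained by running the field of $S_l$ during $l+\frac14\le\theta\le l+\frac34$, with $b=0$ at other times. We can take it smooth, with all derivatives bounded independently of $n$. Let $\phi$ be a smooth function supported in $Q$, with $|\phi|\le1$, that equals the sign on the two copies. Let $\chi\ge0$ be smooth, supported in $[-\frac14,\frac14]$ and equal to $1$ on $[-\frac18,\frac18]$. We define the $\Pi$-periodic cost
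\[
W(\theta,x,\mu)=\sum_{l\in\Z}\chi(\theta-l)U_l(x)+\sum_{r\in\Z}\chi(\theta-l_r)\bigl(\langle\phi,\mu\rangle-m_0\mathbf 1_{\{r\in M\Z\}}\bigr)^2 .
\]
It vanishes along the reference orbits if each of them carries the mass $m_0/M$.

\subsection{An autonomous problem}

We replace the time $\theta$ by the reading of a clock with $H$ hands, which is formed by part of the population. Put
\[
G=\lceil\Pi^{1/H}\rceil,\qquad\omega_a=G^a/\Pi\quad(0\le a<H).
\]
Then $\omega_a\le C$ and $\omega_{H-1}\ge1/G$. Choose $H$ disjoint balls in $O\setminus Q'$. In coordinates centred in ball $a$, let $\phi_a$ be a multiple of $x_1+\mathrm ix_2$ times a radial cutoff. Let $Z_a$ be a smooth field, supported in this ball, that generates the rotation of period one in the $(x_1,x_2)$-plane on the support of $\phi_a$. Thus $Z_a\cdot\nabla\phi_a=2\pi\mathrm i\,\phi_a$. We normalize $\phi_a$ so that it takes the value $H/m_0$ at some point.

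Write $z_a=\langle\phi_a,\mu\rangle=|z_a|e^{2\pi\mathrm i\theta_a}$. Let $\varrho_a\in[-\frac12,\frac12)$ represent $\theta_{a+1}-G\theta_a$ modulo one. Let $\mathsf q(\mu)$ be the largest of the numbers $||z_a|-1|$ and $|\varrho_a|$, with $\mathsf q=1$ if some $z_a$ vanishes. On $\{\mathsf q<\frac12\}$ we define the reading
\[
\vartheta(\mu)=\Pi\Bigl(\theta_0+\sum_{a=0}^{H-2}G^{-a-1}\varrho_a\Bigr)\in\R/\Pi\Z .
\]
Its differential telescopes to $d\vartheta=d\theta_{H-1}/\omega_{H-1}$. Using products of cutoffs, choose smooth functions $\Xi,\Upsilon$ of $\mu$, with values in $[0,1]$, such that
\[
\Xi=1\text{ if }\mathsf q\le\tfrac14,\quad\Xi=0\text{ if }\mathsf q\ge\tfrac13,\qquad
\Upsilon=0\text{ if }\mathsf q=0,\quad\Upsilon=1\text{ if }\mathsf q\ge\tfrac18 .
\]
We set
\begin{equation}\label{eq:device}
\hat F(x,\mu)=\sum_a\omega_aZ_a(x)+\Xi\,b(\vartheta,x),\qquad
\hat L(x,\mu)=\Upsilon+\Xi\,W(\vartheta,x,\mu)\ge0 .
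\end{equation}
These maps depend on $\mu$ only through finitely many smooth test functions supported in $O$, and $\hat F$ vanishes for $x\notin O$. On bounded sets their derivatives up to order $p$ are bounded by $C_pG^p$. This holds for $p=2$ in case (a), and for every $p$ in case (b).

Put the mass $m_0/M$ on each reference orbit, and for each hand put the mass $m_0/H$ at a point where $\phi_a=H/m_0$. Leave the remaining mass outside $O$. With $u=0$ we get $z_a(t)=e^{2\pi\mathrm i\omega_at}$, $\mathsf q=0$ and $\vartheta=t$. This mean-field trajectory has zero cost.

\subsection{The cost for the microscopic problem}

\begin{lemma}\label{lem:lower}
Let $N=M(\delta^{-2}+\frac12)/m_0$. Consider $N$ particles with drift $\hat F$, to which any bounded drift vanishing on $O$ may be added. On every time interval of length $3\Pi$, each controlled trajectory satisfies
\[
\mathcal E:=\int\frac1N\sum_i\Bigl(\hat L(\psi_i,\mu_N)+\tfrac12|u_i|^2\Bigr)dt\ \ge\ \frac{c}{n^3G^2}\,\frac{M^2}{N^2}.
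\]
\end{lemma}

\begin{proof}
Since $M\le N$, we may assume that $G^2\mathcal E$ is smaller than a suitable constant. Write $\|u\|^2=\frac1N\sum_i|u_i|^2$.

We first examine the clock. We have $|z_a'-2\pi\mathrm i\omega_az_a|\le C\|u\|$ and $\omega_{a+1}=G\omega_a$. As long as $\mathsf q<\frac12$, it follows that
\[
|\mathsf q'|+|\vartheta'-1|\le CG\|u\| .
\]
Since $\mathcal E<1$, we have $\mathsf q<\frac18$ at some time. A passage between the levels $\frac18$ and $\frac14$ would cost at least $\int(1+\frac12\|u\|^2)\,dt\ge\int\|u\|\,dt\ge c/G$. Hence $\mathsf q<\frac14$ and $\Xi=1$ throughout. By the Cauchy--Schwarz inequality, a real lift of $\vartheta$ satisfies
\[
|\vartheta(t')-\vartheta(t)-(t'-t)|\le\tfrac1{100}|t'-t|^{1/2}.
\]
After a shift by a multiple of $\Pi$, the reading therefore runs through all of $[0,\Pi+1]$.

For $l=0,\dots,\Pi$, we have $|\vartheta-l|\le\frac18$ during the time interval of length $\frac1{10}$ that begins when $\vartheta$ first reaches $l$. In this interval choose a time $t_l$ at which the state cost does not exceed its average. Put
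\[
y_r=\sum_i\phi(\psi_i(t_{l_r}))-Nm_0\mathbf 1_{\{r=0\}},\qquad0\le r<M .
\]
Then $\sum_ry_r^2\le10N^2\mathcal E$ and $\sum_{i,l}U_l(\psi_i(t_l))\le10N\mathcal E$.

Suppose that particle $i$ lies in $Q$ at time $t_l$ or $t_{l+1}$. We claim that
\[
|\psi_i(t_{l+1})-S_l(\psi_i(t_l))|\le C\int_{t_l}^{t_{l+1}}\bigl(|u_i|+G\|u\|\bigr)dt .
\]
If the particle stays in $Q'$, let $X_\theta$ be the flow of $b$ starting at $\theta=l$. The derivative of $X_{\vartheta(t)}^{-1}(\psi_i(t))$ is bounded by $C(|u_i|+|\vartheta'-1|)$, which gives the claim. Otherwise the particle crosses $Q'\setminus Q$, where there is no drift. Then $\int|u_i|\,dt\ge c$ and the claim is trivial. Since $t_{l+1}-t_l\le2$, the defects of the $N$ sequences $(\psi_i(t_l))_l$ have sum at most $CG^2N\mathcal E$. Let $\beta_r$ be the number of sequences that are not good in round $r$. Using $\delta^{-2}\le N/M$, we get
\begin{equation}\label{eq:bad}
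\sum_r\beta_r\le C\zeta^{-2}G^2N\mathcal E\le Cn^2G^2N^2\mathcal E/M .
\end{equation}

By Lemma~\ref{lem:label}, each sequence that is good in round $r$ either stays outside $Q$ or has a label. Let $e_r(j)$ be the number of those with label $j$, minus $Nm_0/M$. By the choice of $N$, all $e_r(j)$ lie in $\Z+\frac12$. The same lemma gives
\[
y_r=\sum_je_r(j)(-1)^{j\cdot r}+\iota_r,\quad|\iota_r|\le\beta_r,\qquad
\|e_r-e_{r-1}\|_{\ell^1}\le\beta_r+\beta_{r-1}.
\]
We apply the Walsh transform $\hat y(j)=\frac1M\sum_ry_r(-1)^{j\cdot r}$. With $*$ denoting convolution for bitwise addition modulo two,
\[
\hat y=e_0+\sum_{r=1}^{M-1}(e_r-e_{r-1})*\widehat{\mathbf 1_{[r,M)}}+\hat\iota .
\]
A dyadic interval is a coset of a subgroup, so the transform of its indicator has $\ell^1$ norm one. The interval $[r,M)$ is a disjoint union of at most $\log_2M\le Cn$ dyadic intervals. Moreover, $\|\hat\iota\|_{\ell^1}\le\sum_r\beta_r$, and Parseval's identity gives $\|\hat y\|_{\ell^1}\le(\sum_ry_r^2)^{1/2}$. With \eqref{eq:bad} we conclude that
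\[
\frac M2\le\|e_0\|_{\ell^1}\le CN\sqrt{\mathcal E}+Cn^3G^2N^2\mathcal E/M .
\]
One of the two terms on the right is at least $M/4$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take disjoint balls $O_p$, $p\ge2$. In $O_p$ we construct data $\hat F_p,\hat L_p$ as in \eqref{eq:device}, with $m_0=2^{-p-1}$ and parameters $B,H,n$ that depend on $p$. We set
\[
F=\sum_p\kappa_p\hat F_p,\qquad L=\sum_p\kappa_p^2\hat L_p,\qquad\kappa_p=c_pG^{-p}.
\]
Here $c_p\in(0,1)$ does not depend on $n$. It is so small that the $p$-th terms have norm at most $2^{-p}$ on $\T^d\times\{\|\mu\|_{H^{-s}}\le p\}$, in $C^2$ in case (a) and in $C^p$ in case (b). Then $F$ and $L$ have the required regularity.

The trajectories of zero cost in the different balls, each slowed down by the factor $\kappa_p$, do not influence each other. Their total mass is $\frac12$. The remaining mass can rest at a point outside all balls. Since $L\ge0$, we have $\lambda=0$.

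Now fix $p$ and let $N$ be as in Lemma~\ref{lem:lower}. We discard the other nonnegative terms of $L$ and rescale time by $\kappa_p$. Since $\Pi\le CnM$, the lemma gives
\[
\lambda_N\ge\frac{c}{n^4G^{2p+2}}\,\frac M{N^2}.
\]
Put $d'=d_*\log B/\log(2B)$, so that $M=\delta^{-d'}$. As $n\to\infty$ we have $M=N^{d'/(d'+2)+o(1)}$, $G\le N^{1/H+o(1)}$ and $n=N^{o(1)}$. Therefore
\[
\lambda_N\ge N^{-\frac{d'+4}{d'+2}-\frac{2p+2}{H}-o(1)} .
\]
We choose first $B$ and $H$, and then $n$, so large that $N\ge p$ and $\lambda_N\ge N^{-\frac{d_*+4}{d_*+2}-\frac1p}$. This proves both assertions.
\end{proof}

\section{On the turnpike property}\label{sec:turnpike}

We return to assumption (A). Let $D:H^{-s}\to[0,\infty)$ be of class $C^k$. Its zeros represent the turnpike. The basic example is $D(\mu)=c\|\mu-\bar\mu\|_{H^{-s}}^2$, but $D$ may also vanish on a whole orbit. In this section the constants may depend on $D$ as well.

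\begin{theorem}\label{thm:turnpike}
Under (A) the following statements are equivalent.
\begin{itemize}
\item[(i)] The mean-field problem is strictly dissipative. That is, there is $C$ such that for all $T\ge1$ and all admissible pairs
\[
\int_0^TD(\mu(t))\,dt\le\bJ_T(\mu,u)-\lambda T+C .
\]
\item[(ii)] There is $C$ such that for all $N$, all $T\ge1$ and all solutions of \eqref{eq:ode}
\[
\int_0^TD(\mu_N(t))\,dt\le\mathcal J_{N,T}(\psi,u)-\lambda_NT+C\Bigl(1+\frac{M_N}{N^2}\,T\Bigr).
\]
\item[(iii)] Along some sequence $N\to\infty$, the inequality in (ii) holds with the last term replaced by $C_N+\epsilon_NT$, where $\epsilon_N\to0$ and the $C_N$ are arbitrary.
\end{itemize}
If they hold, then for all $0\le a<b\le T$ the optimal trajectories on $[0,T]$ satisfy
\begin{equation}\label{eq:turnpike}
\int_a^bD(\mu(t))\,dt\le C,\qquad
\frac1{b-a}\int_a^bD(\mu_N(t))\,dt\le\frac C{b-a}+C\,\frac{M_N}{N^2}.
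\end{equation}
\end{theorem}

\begin{proof}
A particle trajectory gives an admissible mean-field pair of no larger cost. So (i) and Theorem~\ref{thm:erg} imply (ii), which implies (iii).

Assume (iii). Let $\lambda_N^D$ and $\lambda^D$ be the long-run costs for the state cost $L-D$, which also satisfies (A). Then $\lambda_N^D\ge\lambda_N-\epsilon_N$ along the sequence. Theorem~\ref{thm:erg}, applied to both costs, gives $\lambda^D\ge\lambda$. Now (i) follows from Lemma~\ref{lem:cheap} for $L-D$.

For $b-a\le3$, the bounds \eqref{eq:turnpike} hold because $D$ is bounded on $\mathcal P$. Otherwise we replace an optimal trajectory on $[a+1,b-1]$ by one of minimal cost, and connect the two by shortest segments. By optimality and Lemma~\ref{lem:cheap}, its cost on $[a,b]$ is at most $\lambda(b-a)+C$ in the mean-field case, and at most $\lambda_N(b-a)+C$ for the particles. It remains to apply (i) and (ii) on $[a,b]$.
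\end{proof}

\begin{remark}
Let $\bar\mu$ be any stationary solution of the uncontrolled equation \eqref{eq:pde}, stable or not, and let $L=D=\|\mu-\bar\mu\|_{H^{-s}}^2$. Then $\lambda=0$ and (i) holds. For $d\ge3$, the root mean square distance in $H^{-s}$ between the optimally controlled particles and $\bar\mu$ is in the long run at most $CN^{-1/2-1/(d+2)}$. This is below the order $N^{-1/2}$ of an independent sample, however complicated the motion of the agents within $\bar\mu$ may be.
\end{remark}

The turnpikes in \cite{GHS,BCST} are states in which every agent is at rest. In that case the rate $N^{-2}$ survives in the long run.

\begin{theorem}\label{thm:rest}
Assume (A), and put $S(\mu)=\int\ell(x,0,\mu)\,d\mu(x)$. If $S(\bar\mu)=\lambda$ for some $\bar\mu\in\mathcal P$, then $\lambda_N-\lambda\le C/N^2$. Consequently $M_N$ can be replaced by $1$ in Theorem~\ref{thm:turnpike}.
\end{theorem}

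\begin{proof}
Every $\mu$ can be held at rest with running cost $S(\mu)$. Hence $S\ge\lambda$, and $\bar\mu$ minimizes $S$. Let $T=1$, and let $\eta$ be the measure on constant paths with marginal $\bar\mu$. As in Lemma~\ref{lem:reg}, but with constant competitors, $\eta$ is concentrated on a set $\Gamma$ of constant paths on which $A$ is constant. Apply Lemma~\ref{lem:multi} with a single group and $M=1$. By \eqref{eq:expand}, the resulting $N$ points satisfy $\lambda_N\le S(\mu_N)\le\lambda+C/N^2$.
\end{proof}

\begin{remark}
The order in Theorem~\ref{thm:rest} is attained. Take $F=0$ and $L=\cos^2(2\pi x_1)+\langle\sin(2\pi x_1),\mu\rangle^2$. Then $\lambda=\min S=0$. If $N$ is odd, any numbers $s_1,\dots,s_N\in[-1,1]$ satisfy $|\sum_is_i|+\sum_i(1-s_i^2)\ge1$. Hence $\lambda_N\ge1/(4N^2)$.
\end{remark}

\section{Conclusion}

For deterministic particles on the torus with quadratic control cost and data satisfying (A), we have estimated the error of the mean-field approximation for all horizons and all initial configurations. The long-run costs converge with the exponent $(d+4)/(d+2)$, up to a logarithm in the plane. A strictly dissipative mean-field problem passes its turnpike to the particles with the same accuracy. The exponent improves to $2$ if a state of rest is optimal, and in general it is optimal for $C^2$ data in dimensions $2$ to $7$. We have not determined the exact exponent for $C^\infty$ data, which lies between $(d+4)/(d+2)$ and $(d+3)/(d+1)$. The case of $C^2$ data for $d\ge8$ also remains open, as does the question whether convolution kernels allow a better rate.

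\begin{thebibliography}{99}
\small
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{AE} J.-P. Aubin and I. Ekeland, \emph{Estimates of the duality gap in nonconvex optimization}, Math. Oper. Res., 1 (1976).
\bibitem{Ba} N. Bansal, \emph{On a generalization of iterated and randomized rounding}, in Proc. 51st ACM Symposium on Theory of Computing, 2019.
\bibitem{BJ} E. Bayraktar and J. Jian, \emph{Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise}, arXiv:2601.07815.
\bibitem{BF} J. Beck and T. Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math., 3 (1981).
\bibitem{BLOPW} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, \emph{Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution}, SIAM J. Optim., 33 (2023).
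\bibitem{BCST} B. Bonnet-Weill, G. Colombo, D. Shishmintsev, and E. Tr\'elat, \emph{Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems}, arXiv:2603.23303.
\bibitem{CJMS} P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis, \emph{Sharp convergence rates for mean field control in the region of strong regularity}, preprint, 2023.
\bibitem{CLOS} G. Cavagnari, S. Lisini, C. Orrieri, and G. Savar\'e, \emph{Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence}, J. Differential Equations, 322 (2022).
\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson, and M. Martini, \emph{Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise}, preprint, 2024.
\bibitem{DDJ} S. Daudin, F. Delarue, and J. Jackson, \emph{On the optimal rate for the convergence problem in mean field control}, J. Funct. Anal., 287 (2024).
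\bibitem{FFR} A. Fathi, A. Figalli, and L. Rifford, \emph{On the Hausdorff dimension of the Mather quotient}, Comm. Pure Appl. Math., 62 (2009).
\bibitem{FG} T. Faulwasser and L. Gr\"une, \emph{Turnpike properties in optimal control: an overview of discrete-time and continuous-time results}, Handb. Numer. Anal., 23 (2022).
\bibitem{FLOS} M. Fornasier, S. Lisini, C. Orrieri, and G. Savar\'e, \emph{Mean-field optimal control as Gamma-limit of finite agent controls}, European J. Appl. Math., 30 (2019).
\bibitem{FS} M. Fornasier and F. Solombrino, \emph{Mean-field optimal control}, ESAIM Control Optim. Calc. Var., 20 (2014).
\bibitem{GPW} M. Germain, H. Pham, and X. Warin, \emph{Rate of convergence for particle approximation of PDEs in Wasserstein space}, J. Appl. Probab., 59 (2022).
\bibitem{GHS} M. Gugat, M. Herty, and C. Segala, \emph{The turnpike property for mean-field optimal control problems}, European J. Appl. Math., 35 (2024).
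\bibitem{HZ} M. Herty and Y. Zhou, \emph{Exponential turnpike property for particle systems and mean-field limit}, European J. Appl. Math. (2025).
\bibitem{Ma} J. N. Mather, \emph{Variational construction of connecting orbits}, Ann. Inst. Fourier, 43 (1993).
\bibitem{Mo} C. Moore, \emph{Generalized shifts: unpredictability and undecidability in dynamical systems}, Nonlinearity, 4 (1991).
\bibitem{Mu} S. Munoz, \emph{The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062.
\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{The turnpike property in finite-dimensional nonlinear optimal control}, J. Differential Equations, 258 (2015).
\end{thebibliography}

\end{document}
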